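# Certifying restricted strong convexity for low-rank matrices: sum-of-squares lower bounds under high-dimensional scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bounds for estimating a low-rank $p\times p$ matrix from $N$ linear observations assume that the observation operator satisfies restricted strong convexity. A Gaussian operator has this property for rank $r$ once $N$ is of order $rp$. We ask whether the property can be verified for the operator at hand, and show that within the sum-of-squares hierarchy, essentially no compression can be verified. Even for rank one, and for arbitrarily small curvature, every certificate has degree at least $(p^2/N)^c/\log p$, where $c>0$ is universal. Thus bounded degree requires $N\ge p^2/\mathrm{polylog}(p)$, and $N=p^{2-\epsilon}$ requires degree $p^{\Omega(\epsilon)}$. The same obstruction applies to certifying lack of fit, or a bound on the error of any estimator. These results follow from a theorem on random polynomial systems of every order, for which the previous sum-of-squares lower bound covered only quadratic systems and degree four. The proof factors a moment matrix by stochastic calculus, without expanding it in graph matrices.

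## 1 Introduction

Guarantees in high-dimensional statistics usually have two parts. The first is a deterministic error bound, valid when the design satisfies some condition. The second is a proof that a random design satisfies that condition. For low-rank matrices, the condition is restricted isometry in the work of Recht et al. [19], Candès and Plan [5], and Rohde and Tsybakov [20]. In the work of Negahban and Wainwright [16], it is the weaker property of *restricted strong convexity* (RSC). Conditions of this kind also underlie current results on nonconvex estimators [15]. After stating their main theorem, Negahban and Wainwright point out that it is unclear how RSC can be verified, and they respond by showing that several random ensembles satisfy it with high probability. This leaves open whether one can check the operator that was actually drawn.

For sparse vectors, the corresponding question has been studied at length. Exact verification of restricted isometry is NP-hard [2], but there are tractable sufficient conditions [13]. For $s$-sparse vectors in dimension $p$, these hold for random designs with about $s^2\log p$ rows, and there is evidence that the square cannot be removed [6, 23]. Verification thus has a price, but most of the compression survives. Much less is known for matrices. Johnston et al. [12] certify in polynomial time that a generic operator has no rank-one matrix in its null space, when $N$ is a large enough constant fraction of $p^2$. The closest work to ours is that of Hsieh and Kothari [11], who studied $N$ random polynomial equations of order $k$ in $p$ variables. They showed that sum-of-squares (SoS) proofs of degree $O(d)$ refute such a system when $N\gtrsim p^k/d^{k-1}$. They also gave evidence from low-degree tests that this is optimal, and proved an SoS lower bound for $k=2$ and degree four. To our knowledge, no SoS lower bound near this threshold was known at any higher degree.

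In this paper, we prove such a bound for every order $k$ and for degrees up to a power of $p$. Our main result (Theorem 1) shows that no SoS refutation of degree $2d$ exists when $N\le p^k/\mathrm{poly}(d\log p)$. This locates the threshold for bounded-degree refutation up to logarithmic factors (Corollary 1). We then specialize to matrices, and show that RSC has no low-degree certificate until the number of observations is nearly the number of entries (Corollary 2). Together with a spectral certificate (Theorem 2), this shows that the required degree is governed by the compression ratio $p^2/N$. Access to the responses does not help, since neither lack of fit nor any nontrivial error bound can be certified (Corollary 3). A rank-one matrix can therefore be recovered by semidefinite programming from $O(p)$ observations, whereas a bounded-degree proof that it is the only rank-one solution needs $p^{2-o(1)}$ of them.

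Our starting point is the truncated likelihood ratio, or pseudo-calibration, of Barak et al. [3]. Existing proofs of its positivity [3, 8, 10, 18] expand the moment matrix in graph matrices and rely on long combinatorial analyses. We instead reveal the operator along a Brownian path and follow a triangular factor of the moment matrix by Itô's formula. The factor is bounded by a matrix martingale inequality, and the symmetry of multiplication operators supplies the missing half of the variance estimate. Brownian tilting of a measure is the idea behind stochastic localization [7], and the evolution of a Cholesky factor under a deterministic tilt is the Toda flow [1]. We have not seen either used in this way. To impose equations exactly, we make the signal strength imaginary and recover positivity by a continuity argument.

Section 2 describes the observation model and the certificates that we consider. Section 3 states the results and their consequences, and Section 4 gives the proofs, with some technical steps placed in the appendices. Section 5 discusses what remains open.

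**Notation:** We write $\|\cdot\|_1$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the nuclear, Frobenius and operator norms, and $\langle\cdot,\cdot\rangle$ for the entrywise inner product of matrices or tensors. The *column norm* of a family of matrices $(A_\alpha)$ is $\|\sum_\alpha A_\alpha^TA_\alpha\|_{\rm op}^{1/2}$, and its *row norm* is $\|\sum_\alpha A_\alpha A_\alpha^T\|_{\rm op}^{1/2}$. The symbols $c,c'$ denote positive universal constants, and $\mathrm i=\sqrt{-1}$.

## 2 Background and problem set-up

We first recall the condition to be verified, and then the class of certificates.

### 2.1 Restricted strong convexity

Matrices $X_1,\dots,X_N\in\mathbb R^{p\times p}$ define an operator $\mathfrak X$ by $[\mathfrak X(\Theta)]_i=\langle X_i,\Theta\rangle$, and one observes $y=\mathfrak X(\Theta^*)+\varepsilon$. We call $\mathfrak X$ *Gaussian* if the $X_i$ have i.i.d. $N(0,1)$ entries. The RSC condition of [16] requires that
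$$\frac1{2N}\|\mathfrak X(\Delta)\|_2^2\ge\kappa\|\Delta\|_F^2$$
for some $\kappa>0$ and all $\Delta$ in a set determined by $\Theta^*$. When $\Theta^*$ has rank $r$, this set is a cone whose members satisfy $\|\Delta\|_1\le4\sqrt{2r}\|\Delta\|_F$. Proposition 1 of [16] implies that, with high probability, a Gaussian operator satisfies RSC for all such $\Theta^*$ at once when $N\ge c\,rp$.

Every rank-one matrix lies in the cone of some $\Theta^*$ of rank $r$. Since $\Theta^*$ is unknown, a verification of RSC must in particular establish that, for some $\epsilon>0$,
$$\|\mathfrak X(uv^T)\|_2^2\ge\epsilon\qquad\text{whenever }\|u\|_2^2=\|v\|_2^2=1.\tag{1}$$
Restricted isometry and the null space property also imply (1).

### 2.2 Sum-of-squares certificates

An *SoS proof of degree $2d$* that $f\ge0$, under polynomial hypotheses $g_j\ge0$ and $h_j=0$, is an identity
$$f=\psi_0+\sum_j\psi_jg_j+\sum_jq_jh_j,$$
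where the $\psi_j$ are sums of squares, the $q_j$ are polynomials, and every summand has degree at most $2d$. A *refutation* is a proof that $-1\ge0$. With $\mathrm{poly}(p)$ variables, the search for a proof is a semidefinite program of size $p^{O(d)}$ [14]. We let $\deg(\mathfrak X)$ be the least degree in which (1) has a proof for some $\epsilon>0$, with $\deg(\mathfrak X)=\infty$ if there is none.

A *pseudo-expectation of degree $2d$* is a linear functional $\widetilde{\mathbb E}$ on real polynomials of degree at most $2d$ such that $\widetilde{\mathbb E}[1]=1$ and $\widetilde{\mathbb E}[q^2]\ge0$ whenever $\deg q\le d$. It *satisfies* $h=0$ if $\widetilde{\mathbb E}[qh]=0$ whenever $\deg(qh)\le2d$. Applying it to the identity above shows that the equations it satisfies have no refutation of degree $2d$.

## 3 Main results and some consequences

Section 3.1 treats observations of tensors of any order, and Section 3.2 gives the consequences for matrices.

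### 3.1 Results for general polynomial systems

Fix $k\ge2$, let $X_1,\dots,X_N\in(\mathbb R^p)^{\otimes k}$ have i.i.d. $N(0,1)$ entries, and set
$$s_i(x)=p^{-k/2}\langle X_i,x^{\otimes k}\rangle .$$

**Theorem 1.** *For each $k\ge2$ there is a constant $c_k$ with the following property. Suppose that $p\ge c_k$, $d\ge k$, and*
$$(d\log p)^{c_k}\le\min\{p,\;p^k/N\}.\tag{2}$$
*Then with probability at least $1-p^{-10}$, for every $b\in\mathbb R^N$ with $\|b\|_\infty\le p^{-24d}$, there is a pseudo-expectation of degree $2d$ that satisfies*
$$x_a^2=1\quad(a=1,\dots,p),\qquad s_i(x)=b_i\quad(i=1,\dots,N).$$

The equations are satisfied exactly, and $b$ may depend on the $X_i$. Since the $s_i$ are homogeneous, the restriction on the size of $b$ can be removed by rescaling $x$.

**Corollary 1** (Random polynomial systems). *On the event of Theorem 1, there is no $y\in\mathbb R^N$ for which the system $\langle X_i,w^{\otimes k}\rangle=y_i$, $i=1,\dots,N$, has an SoS refutation of degree $2d$.*

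If $y$ has a density and is independent of the $X_i$, this system almost surely has no solution as soon as $N>p$. By Corollary 1 and the upper bound of [11], the threshold for refuting it in bounded or polylogarithmic degree is $N=p^k$, up to polylogarithmic factors.

### 3.2 Results for low-rank matrices

We begin with what can be certified. The following result adapts the spectral hierarchies developed for random tensors [4, 9, 24].

**Theorem 2.** *For each integer $\ell\ge1$ there is a number $\tau_\ell(\mathfrak X)$, equal to the operator norm of an explicit matrix of dimension $(2p)^{2\ell}$, such that for every operator $\mathfrak X$,*
$$\Big|\frac1N\|\mathfrak X(\Delta)\|_2^2-\|\Delta\|_F^2\Big|\le\tau_\ell(\mathfrak X)\,\|\Delta\|_1^2\qquad\text{for all }\Delta.\tag{3}$$
*If $\tau_\ell(\mathfrak X)<1$, then $\deg(\mathfrak X)\le4\ell$. If $\mathfrak X$ is Gaussian, $p\ge2$, $N\le p^2$ and $\ell\le p$, then*
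$$\mathbb E\,\tau_\ell(\mathfrak X)\le c\Big(\sqrt{\frac{p^2\log p}{N\ell}}+\frac{p\,\ell\log p}N\Big).\tag{4}$$

Inequality (3) certifies RSC for rank $r$ whenever $32r\,\tau_\ell<1$. By (4), a level $\ell$ of order $r^2(p^2/N)\log p$ suffices with probability $0.99$, provided that $N\ge c'(rp)^{3/2}\log p$. Theorem 1 shows that polynomial growth in $p^2/N$ is unavoidable.

**Corollary 2** (Certifying RSC). *Let $\mathfrak X$ be Gaussian, with $p$ sufficiently large and $p\le N\le p^2$. With probability at least $1-p^{-10}$,*
$$\deg(\mathfrak X)\ge\frac{(p^2/N)^{1/c_2}}{\log p}.$$
*If $N\ge c'p^{3/2}\log p$, then also $\deg(\mathfrak X)\le c\,(p^2/N)\log p$ with probability at least $0.99$.*

**Remarks:** The lower bound holds however small the curvature and however large the coefficients of the proof. It persists when the matrix is known to be positive semidefinite with entries of equal magnitude, since it is witnessed by $xx^T/p$. If rank one is instead encoded by the vanishing of $2\times2$ minors, the substitution $\Delta=xx^T/p$ at most doubles degrees, so the bound changes by at most a factor of two. For rectangular matrices, it holds with $p$ equal to the smaller dimension.

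One might hope to avoid a uniform condition by certifying an estimate after seeing the data. To formulate this, we write matrices of rank at most $r$ as $PQ^T$, where the entries of $P,Q\in\mathbb R^{p\times r}$ are the variables.

**Corollary 3** (Certifying a fit). *On the event of Theorem 1 with $k=2$, the following hold for all $r\ge1$, all $y\in\mathbb R^N$, all $\widehat\Theta\in\mathbb R^{p\times p}$ and all $\epsilon>0$.*

*(a) There is no proof of degree $2d$ that $\|y-\mathfrak X(PQ^T)\|_2^2\ge\epsilon$.*

*(b) For no finite $\eta$ is there a proof of degree $2d$ that*
$$\|y-\mathfrak X(PQ^T)\|_2^2\le\epsilon\quad\Longrightarrow\quad\|PQ^T-\widehat\Theta\|_F^2\le\eta.\tag{5}$$

*(c) Suppose that some $\Theta^*$ of rank less than $r$ satisfies $\|y-\mathfrak X(\Theta^*)\|_2^2\le\epsilon$ and $\|\Theta^*\|_1\le R_1$. Even with the added hypothesis $\|P\|_F^2+\|Q\|_F^2\le4R_1$, a proof of (5) of degree $2d$ requires $\eta\ge R_1^2$.*

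**Remarks:** When $N\ge c\,rp$ and $\widehat\Theta$ is a rank-$r$ matrix with squared residual at most $\epsilon$, implication (5) is true with $\eta=c'\epsilon/N$, with high probability. Part (b) says that low-degree proofs give no finite bound at all. The hypothesis added in part (c) is the factored form of the constraint $\|\Theta\|_1\le2R_1$. Under it, the best provable error is of the order of the diameter of the parameter set.

## 4 Proofs

We first deduce Theorem 1 from the invertibility of certain moment matrices (Proposition 1), and then prove that proposition.

### 4.1 Proof of Theorem 1

We use the parameters
$$H=p^{2d},\quad T=\lceil12\log_2H\rceil,\quad D=2kT,\quad\delta=(D/p)^{1/4},\quad R=D^{16k+4},\quad K=R/D^2 .$$
If $c_k$ is large enough, then $D$ exceeds any prescribed constant depending on $k$, and (2) gives
$$R\le\delta^{-1/4},\qquad(N+D)\,R^4D^k\le p^k.\tag{6}$$

Let $\mathcal P$ be the space of complex polynomial functions of $(x,z)\in\{\pm1\}^p\times\mathbb R^N$. In Sections 4.1 and 4.2 and Appendix A, $\mathbb E$ denotes expectation over a uniform $x$ and an independent standard Gaussian $z$, with the $X_i$ held fixed. We put $\|f\|^2=\mathbb E|f|^2$, and take transposes with respect to the bilinear form $\mathbb E[fg]$.

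Products of multilinear monomials in $x$ and normalized Hermite polynomials in $z$ form an orthonormal basis. Let $\mathcal P_{l,j}$ be the span of the basis elements of degree $l$ in $x$ and $j$ in $z$, and call $l+kj$ its *level*. Let $\mathcal E_n$ be the sum of the spaces of level at most $n$, so that $\mathcal E_n\mathcal E_{n'}\subseteq\mathcal E_{n+n'}$. The hypercontractive inequality $\|f\|_{L^4}\le3^{\deg(f)/2}\|f\|$ (see [17]) gives
$$\|fg\|\le9^d\|f\|\|g\|\le H\|f\|\|g\|\qquad\text{for }f,g\in\mathcal E_{2d}.\tag{7}$$

Define polynomials $L_m$ and, for $\gamma\in\mathbb C$, a functional $\mu_\gamma$ by
$$L=\exp\Big(\gamma\sum_iz_is_i(x)-\frac{\gamma^2}2\|z\|_2^2\Big)=\sum_{m\ge0}\gamma^mL_m,\qquad\mu_\gamma(f)=\sum_{m=0}^T\gamma^m\,\mathbb E[L_mf].$$
For real $\gamma$, the average of $L$ over $z$ is the likelihood ratio of a model in which each $s_i(x)$ has variance $1+\gamma^2$. We want variance zero, and so we are led to $\gamma=\mathrm i$. Let $M_n(\gamma)$ be the operator on $\mathcal E_n$ defined by $\mathbb E[g\,M_n(\gamma)f]=\mu_\gamma(fg)$.

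**Proposition 1.** *With probability at least $1-2p^{1-D}$, both of the following hold.*

*(a) For $0\le n\le4d$ and $|\gamma|\le1$, the operator $M_n(\gamma)$ is invertible and $\|M_n(\gamma)^{\pm1}\|_{\rm op}\le H$.*

*(b) For $m\le T$ and $f\in\mathcal E_{4d}$, we have $|\mathbb E[L_mf]|\le2^{-m}H\|f\|$.*

We work on the event that these conclusions hold and that all entries of the $X_i$ are at most $p$ in absolute value. It has probability at least $1-p^{-10}$.

Fix $b$ with $\|b\|_\infty\le H^{-12}$. For $\beta\in[0,1)$, put $\gamma=\mathrm i\beta$ and $\rho=1+\gamma^2>0$. With $\partial_i=\partial/\partial z_i$, define
$$\mathcal D_i=\rho z_i-\gamma(s_i-b_i)-\partial_i,\qquad\mathcal I_\beta=\sum_i\mathcal D_i\,\mathcal E_{2d-k}\subseteq\mathcal E_{2d}.$$
Gaussian integration by parts shows that $\mu_\gamma$ nearly annihilates each $\mathcal D_if$. The next lemma, proved in Appendix A, extends this to their span.

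**Lemma 1.** *For all $g\in\mathcal I_\beta$, we have $|\mu_\gamma(g)|\le H^{-7}\|g\|$.*

As in [8], we remove the error by projection. Let $\nu_\beta$ be the functional on $\mathcal E_{2d}$ that vanishes on $\mathcal I_\beta$ and agrees with $\mu_\gamma$ on its orthogonal complement. Then
$$|\nu_\beta(f)-\mu_\gamma(f)|\le H^{-7}\|f\|\qquad\text{for }f\in\mathcal E_{2d}.\tag{8}$$

*Eliminating $z$.* Let $\Gamma f(x)$ be the expectation of $f\big(x,\ \gamma(s(x)-b)/\rho+\zeta/\sqrt\rho\big)$ over $\zeta\sim N(0,I_N)$. The map $\Gamma$ sends $\mathcal E_n$ onto the polynomials in $x$ of degree at most $n$. It satisfies $\Gamma(hf)=h\,\Gamma f$ whenever $h$ depends only on $x$, and $\Gamma\mathcal D_i=0$ by integration by parts.

The identity $\rho z_if=\mathcal D_if+\gamma(s_i-b_i)f+\partial_if$ and induction on the degree in $z$ show that each $f\in\mathcal E_{2d}$ is congruent modulo $\mathcal I_\beta$ to a polynomial in $x$. That polynomial must be $\Gamma f$. Hence $\mathcal I_\beta$ is the kernel of $\Gamma$ on $\mathcal E_{2d}$, and $\nu_\beta=\nu_\beta\circ\Gamma$. Since $\Gamma$ is continuous in $\beta$ and has constant rank, $\nu_\beta$ is continuous on $[0,1)$.

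*Reality.* Consider the antilinear isometry $f^*(x,z)=\overline{f(x,-z)}$. It fixes each $\gamma^mL_m$, and $(\mathcal D_if)^*=-\mathcal D_if^*$, so it preserves $\mathcal I_\beta$. Therefore $\nu_\beta(f^*)=\overline{\nu_\beta(f)}$. In particular, $(h,h')\mapsto\nu_\beta(hh')$ is a real symmetric form on the real polynomials in $x\in\{\pm1\}^p$ of degree at most $d$.

*Positivity.* Suppose that $h$ lies in the kernel of this form. For every $f\in\mathcal E_d$ we then have $\nu_\beta(hf)=\nu_\beta(h\,\Gamma f)=0$. By (7) and (8),
$$|\mathbb E[f\,M_d(\gamma)h]|=|\mu_\gamma(hf)|\le H^{-6}\|h\|\|f\| .$$
Thus $\|M_d(\gamma)h\|\le H^{-6}\|h\|$, and Proposition 1(a) forces $h=0$. So the form is nondegenerate for all $\beta\in[0,1)$. At $\beta=0$ we have $\nu_0=\mathbb E$, and the form is positive definite. By continuity, it is positive definite for all $\beta\in[0,1)$.

*Passing to the limit.* The functionals $\nu_\beta$ are uniformly bounded, so they converge to some $\nu$ along a sequence $\beta\uparrow1$. This limit is nonnegative on squares of real polynomials in $x$ of degree at most $d$. Proposition 1(a) with $n=0$, together with (8), gives $\nu(1)\ge H^{-1}-H^{-7}>0$. Finally, for a polynomial $h(x)$ of degree at most $2d-k$,
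$$0=\nu_\beta(\mathcal D_ih)=\rho\,\nu_\beta(z_ih)-\gamma\,\nu_\beta((s_i-b_i)h).$$
Since $\rho\to0$ and $\gamma\to\mathrm i$, we obtain $\nu((s_i-b_i)h)=0$. The restriction of $\nu/\nu(1)$ to polynomials in $x$ is the required pseudo-expectation. ∎

### 4.2 Proof of Proposition 1

**Operators and weights.** Let $\sigma_a$ delete the factor $x_a$ from a multilinear monomial, and annihilate monomials that do not contain it. As multiplication operators,
$$x_a=\sigma_a+\sigma_a^T,\qquad z_i=\partial_i+\partial_i^T.$$
On $\mathcal P_{l,j}$, the families $(\sigma_a)_a$, $(\sigma_a^T)_a$, $(\partial_i)_i$ and $(\partial_i^T)_i$ have column norms
$$\sqrt l,\qquad\sqrt{p-l},\qquad\sqrt j,\qquad\sqrt{N+j}.\tag{9}$$

Let $\mathcal A$ be the real algebra spanned by the words in these operators. Each word has a *shift* $\xi\in\mathbb Z^2$, meaning that it maps $\mathcal P_{l,j}$ to $\mathcal P_{l+\xi_1,j+\xi_2}$. Each element of $\mathcal A$ is therefore a finite sum of components with distinct shifts.

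Let $\Lambda$ act on $\mathcal P_{l,j}$ as the scalar $\delta^{l+kj}R^j$. The map $A\mapsto\Lambda A\Lambda^{-1}$ multiplies the component of shift $\xi$ by
$$\omega(\xi)=\delta^{\xi_1+k\xi_2}R^{\xi_2}.$$
Call $A$ *triangular* if all of its nonzero components have $\omega\le1$. Let $\Pi$ keep the components with $\omega<1$, halve those with $\omega=1$, and delete the others. Then $\Pi A+(\Pi A)^T=A$ for symmetric $A$.

By a *series* we mean a formal power series $A=\sum_m\gamma^mA_m$ over $\mathcal A$ in which $A_m$ changes the level by at most $2km$. Series are closed under sums, products, transposition and $\Pi$, and under inversion when $A_0=I$.

**A stochastic factorization.** For $\alpha=(i,a_1,\dots,a_k)$, let $\phi_\alpha$ be multiplication by $p^{-k/2}z_ix_{a_1}\cdots x_{a_k}$. Note that $\sum_\alpha\phi_\alpha^2=\|z\|_2^2$. Realize the entries of the $X_i$ as the values $B_\alpha(1)$ of independent standard Brownian motions, and let
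$$L(t)=\exp\Big(\gamma\sum_\alpha\phi_\alpha B_\alpha(t)-\frac{\gamma^2t}2\|z\|_2^2\Big).$$
This series satisfies $L(1)=L$ and $dL=\gamma\sum_\alpha\phi_\alpha L\,dB_\alpha$. Define a series $V(t)$ by $V(0)=I$ and
$$dV=V\Big(\sum_\alpha A_\alpha\,dB_\alpha+C\,dt\Big),\tag{10}$$
where
$$F_\alpha=\gamma V^{-1}\phi_\alpha V,\qquad A_\alpha=\Pi F_\alpha,\qquad C=-\Pi\sum_\alpha A_\alpha A_\alpha^T.$$
The coefficient of $\gamma^m$ on the right of (10) involves only $V_0=I,V_1,\dots,V_{m-1}$. Hence (10) defines the $V_m$ recursively, as Itô integrals in finite-dimensional subspaces of $\mathcal A$. All coefficients of $V$ and $V^{-1}$ are triangular.

**Lemma 2.** *We have $V(t)V(t)^T=L(t)$, and each $F_\alpha$ is symmetric.*

*Proof.* Suppose that $VV^T=L$ modulo $\gamma^m$, as is the case for $m=1$. Since $\phi_\alpha$ commutes with $L$, we have $V^{-1}\phi_\alpha V=V^T\phi_\alpha V^{-T}$ modulo $\gamma^m$. So $F_\alpha$ is symmetric modulo $\gamma^{m+1}$. By Itô's formula,
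$$d(VV^T)=V\Big[\sum_\alpha(A_\alpha+A_\alpha^T)\,dB_\alpha+\Big(C+C^T+\sum_\alpha A_\alpha A_\alpha^T\Big)dt\Big]V^T .$$
The drift vanishes. Modulo $\gamma^{m+1}$, the remaining term equals $\sum_\alpha VF_\alpha V^TdB_\alpha=\gamma\sum_\alpha\phi_\alpha L\,dB_\alpha$. This completes the induction. ∎

**Bounding the factor.** A *block* of an operator is its compression from one space $\mathcal P_{l,j}$ to another. Call a block *$m$-admissible* if its two levels $n,n'$ satisfy
$$n+n'\le2D-2km,\qquad|n-n'|\le2km .$$
Both levels are then at most $D$, so both spaces have dimension at most $p^D$. For a time-dependent series $A$, define
$$[\![A]\!]=\sum_{m=0}^T\sum_\xi K^m\,\omega(\xi)\,\max\big\|\text{block of }A_m(t)\big\|_{\rm op},\tag{11}$$
where the maximum is over $t\in[0,1]$ and the $m$-admissible blocks of shift $\xi$. For a family $A=(A_\alpha)$, define $[\![A]\!]_{\rm col}$ and $[\![A]\!]_{\rm row}$ in the same way, using the column or row norm of the corresponding family of blocks.

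Consider an $(m+m')$-admissible block of a product of coefficients of orders $m'$ and $m$, passing through levels $n\to n'\to n''$. Here $|n'-n|\le2km$ and $|n''-n'|\le2km'$. Then
$$n+n'\le n+n''+2km'\le2D-2km,$$
and similarly $n'+n''\le2D-2km'$. So both factors are admissible. Since $\omega$ is multiplicative, $[\![\cdot]\!]$ is submultiplicative. For the same reason,
$$[\![(YA_\alpha Y')_\alpha]\!]_{\rm col}\le[\![Y]\!]\,[\![A]\!]_{\rm col}\,[\![Y']\!],\qquad\Big[\!\Big[\sum_\alpha A_\alpha A'_\alpha\Big]\!\Big]\le[\![A]\!]_{\rm row}\,[\![A']\!]_{\rm col},\tag{12}$$
and the first inequality also holds for row norms.

The central observation is that, for the families in (10),
$$\max\big\{[\![A]\!]_{\rm col},\ [\![A^T]\!]_{\rm col},\ [\![A]\!]_{\rm row}\big\}\le[\![F]\!]_{\rm col}.\tag{13}$$
The first two bounds hold because $A_\alpha=\Pi F_\alpha$ and $A_\alpha^T=F_\alpha-\Pi F_\alpha$. For the third, Lemma 2 shows that the row norm of a block of $F$ of shift $\xi$ equals the column norm of the opposite block. That block is also admissible, and has shift $-\xi$. The map $\Pi$ retains only shifts with $\omega(\xi)\le1\le\omega(-\xi)$, so the claim follows.

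**Lemma 3.** *With probability at least $1-2p^{1-D}$, we have $[\![V-I]\!]\le1/2$.*

*Proof.* Expand $\phi_\alpha$ into words. In a $1$-admissible block, every intermediate level is at most $D$. So (9) and (6) give
$$\begin{aligned}[\![\gamma\phi]\!]_{\rm col}&\le Kp^{-k/2}\big(\delta\sqrt p+\delta^{-1}\sqrt D\big)^k\Big(\delta^kR\sqrt{N+D}+\frac{\sqrt D}{\delta^kR}\Big)\\&=2^kK\Big(\delta^{2k}R\sqrt{N+D}+\frac{\sqrt D}R\Big)\ \le\ 2^{k+1}D^{-3/2}.\end{aligned}$$

For $1\le m\le T$, take the martingale part of an $m$-admissible block of $V_m$, multiplied by $K^m\omega(\xi)$. Apply Lemma 5 of Appendix C to it, with $u=2D\log p$ and each $v\in\{1,2^{-1},\dots,2^{-D}\}$. There are at most $T(D+1)^5\le p$ such applications, and each has failure probability at most $2p^{-D}$. Note that $\sqrt{2u}\le2D$. Thus, with the stated probability, all of these martingales obey the following implication: if the row and column norms of the integrand stay below a number $h\le1$, then the operator norm of the martingale stays below $2D(2h+2^{-D})$.

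On this event, we bound the partial sums of (11) by induction on the order. Inequalities (12) and (13) hold for partial sums as well. Suppose that $[\![V-I]\!]\le1/2$ through order $m-1$. Then $[\![V]\!]\le3/2$ and $[\![V^{-1}]\!]\le2$ through that order. Since $\gamma\phi$ has no constant term, through order $m$ we have
$$[\![F]\!]_{\rm col}\le\theta:=3\cdot2^{k+1}D^{-3/2}.$$
By (12) and (13), again through order $m$,
$$[\![VA]\!]_{\rm col}+[\![VA]\!]_{\rm row}\le3\theta\le1,\qquad[\![VC]\!]\le\tfrac32\theta^2 .$$
For each order and shift, use the implication above with $h$ equal to the corresponding term of $[\![VA]\!]_{\rm col}+[\![VA]\!]_{\rm row}$. There are at most $T(2D+1)^2$ such terms. Summing them and adding the drift gives, through order $m$,
$$[\![V-I]\!]\le2D\big(6\theta+T(2D+1)^22^{-D}\big)+\tfrac32\theta^2\le\tfrac12,$$
because $D$ is large. ∎

**From weights to levels.** The factor $V$ is triangular with respect to $\Lambda$, whereas $\mathcal E_n$ is defined by levels. The two orderings differ because of the factor $R^j$. To compare them, we use the level operator
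$$J=\sum_a\sigma_a^T\sigma_a+k\sum_i\partial_i^T\partial_i,$$
which equals $l+kj$ on $\mathcal P_{l,j}$. The following algebraic fact is proved in Appendix B.

**Lemma 4.** *For $m\ge1$, every nonzero component of $(V^{-1}JV)_m$ has a shift that satisfies $R^{-\xi_2}\le(K/D^2)^m$.*

From now on, $t=1$ and the event of Lemma 3 holds. Fix $n\le4d$, and let $\mathcal S$ be the sum of the spaces $\mathcal P_{l,j}$ on which $\Lambda\ge\delta^n$. It contains $\mathcal E_n$. By (6), its levels are at most $2n$. Since $4n\le D=2D-2kT$, every nonzero block within $\mathcal S$ of a coefficient of order $m\le T$ is admissible. By triangularity, $V^T$ maps $\mathcal S$ to itself, and we call its restriction $U$.

We now compute with finite matrices modulo $\gamma^{T+1}$, using the submultiplicative norm $|Y|=\sum_{m\le T}2^m\|Y_m\|_{\rm op}$. Lemma 3 gives
$$|\Lambda^{-1}U\Lambda-I|\le1/2,\tag{14}$$
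and also $[\![V^{-1}JV]\!]\le3D$. Replacing the weight $\Lambda$ by $\delta^J$ multiplies the weight of a component by $R^{-\xi_2}$. Put $\widehat U=\delta^{-J}U\delta^J$. Lemma 4, after transposition, yields
$$\widehat UJ\widehat U^{-1}=J+E,\qquad E_0=0,\qquad|E|\le\frac2{D^2}\cdot3D\le\frac14 .$$

Split $\mathcal S$ into $\mathcal E_n$ and its orthogonal complement, indexed by $1$ and $2$, and let $\widehat G=\widehat U_{21}\widehat U_{11}^{-1}$. Take the first block column of $(J+E)\widehat U=\widehat UJ$. Multiplying it by $(-\widehat G\ \ I)$ on the left and by $\widehat U_{11}^{-1}$ on the right gives
$$J_2\widehat G-\widehat GJ_1=\begin{pmatrix}\widehat G&-I\end{pmatrix}E\begin{pmatrix}I\\\widehat G\end{pmatrix}.$$
Since $0\preceq J_1\preceq nI$ and $J_2\succeq(n+1)I$, we have $\|J_2Y-YJ_1\|_{\rm op}\ge\|Y\|_{\rm op}$ for every $Y$. As $E_0=0$, the partial sums $g_m$ of $|\widehat G|$ satisfy $g_0=0$ and $g_m\le\frac14(1+g_{m-1})^2$. Hence $|\widehat G|\le1$. It follows that
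$$G:=U_{21}U_{11}^{-1}=\delta^{J_2}\widehat G\,\delta^{-J_1}\qquad\text{satisfies}\qquad|G|\le\delta\le\tfrac12 .$$

By Lemma 2, modulo $\gamma^{T+1}$,
$$M_n=U_{11}^TU_{11}+U_{21}^TU_{21}=U_{11}^T(I+G^TG)\,U_{11}.$$
On $\mathcal E_n$ we have $\delta^n\le\Lambda\le1$, so (14) gives $|U_{11}^{\pm1}|\le2\delta^{-n}$. Therefore
$$|M_n^{\pm1}|\le8\delta^{-2n}\le8(p/D)^{2d}\le H/2 .$$
Taking $n=4d$ proves part (b).

For part (a), let $M'_n$ be the polynomial of degree $T$ that inverts $M_n$ modulo $\gamma^{T+1}$. The polynomial $M'_nM_n-I$ contains only powers above $T$. For $|\gamma|\le1$, its operator norm is therefore at most $2^{-T}H^2/4\le1/2$. So $M_n(\gamma)$ is invertible, and its inverse has norm at most $H$. ∎

### 4.3 Proof of Theorem 2

For a $2p\times2p$ matrix $Y$, let $\Phi(Y)$ be the average of the $\ell$ operators $I\otimes\cdots\otimes Y\otimes\cdots\otimes I$ on the $\ell$-fold tensor power. Write $\bar X=\begin{pmatrix}0&X\\X^T&0\end{pmatrix}$. With $X$ a standard Gaussian matrix, define
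$$W_i=\Phi(\bar X_i)^{\otimes2}-\mathbb E\big[\Phi(\bar X)^{\otimes2}\big],\qquad W=\frac1N\sum_iW_i,\qquad\tau_\ell=\|W\|_{\rm op}.$$
Given unit vectors $u,v,u',v'$, let $w=(u,v)/\sqrt2$ and $w'=(u',v')/\sqrt2$. The quadratic form of $W$ at the unit vector $w^{\otimes\ell}\otimes w'^{\otimes\ell}$ equals
$$\frac1N\big\langle\mathfrak X(uv^T),\mathfrak X(u'v'^T)\big\rangle-\langle uv^T,u'v'^T\rangle .$$
Expanding $\Delta$ in its singular value decomposition now gives (3). The quadratic form of $\tau_\ell I+W\succeq0$ at $w^{\otimes2\ell}$ is a sum of squares of degree $4\ell$. Modulo the sphere equations, it equals $\|\mathfrak X(uv^T)\|_2^2/N-(1-\tau_\ell)$. This proves the second claim.

For (4), write $\Phi(\bar X)=\sum_\alpha g_\alpha\Phi_\alpha$, where the $g_\alpha$ are standard Gaussian, $\Phi_\alpha=\sqrt2\,\Phi(e_\alpha)$, and the symmetric matrices $e_\alpha$ are orthonormal. Completing them to an orthonormal basis of the Hermitian matrices can only increase $\sum_\alpha\Phi_\alpha^2$. For such a basis, $\sum_\alpha e_\alpha^2=2pI$, and $\sum_\alpha e_\alpha\otimes e_\alpha$ is the swap operator. Hence
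$$\Big\|\sum_\alpha\Phi_\alpha^2\Big\|_{\rm op}\le\frac{2(2p\ell+\ell^2)}{\ell^2}\le\frac{6p}\ell .$$
We have $\mathbb EW_i^2\preceq\mathbb E[\Phi(\bar X)^2\otimes\Phi(\bar X)^2]$. Wick's formula writes the right side as three sums, each of norm at most $(6p/\ell)^2$ by the Cauchy–Schwarz inequality. Also $\|W_i\|_{\rm op}\le\|X_i\|_{\rm op}^2+\mathbb E\|X\|_{\rm op}^2$. The Gaussian tail bound for the operator norm then gives $\mathbb E\max_i\|W_i\|_{\rm op}^2\le cp^2$ for $N\le p^2$.

Finally, independent centered symmetric matrices of dimension $n\ge2$ satisfy [22]
$$\mathbb E\Big\|\sum_iW_i\Big\|_{\rm op}\le c\sqrt{\log n}\,\Big\|\sum_i\mathbb EW_i^2\Big\|_{\rm op}^{1/2}+c\log n\,\Big(\mathbb E\max_i\|W_i\|_{\rm op}^2\Big)^{1/2}.$$
Taking $n=(2p)^{2\ell}$ gives (4). ∎

### 4.4 Proofs of Corollaries 1–3

In each case, we substitute affine functions of $x$ into a purported proof. This does not increase its degree, so we can apply the pseudo-expectation of Theorem 1.

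For Corollary 1, choose $\lambda>p^{24d}\|y\|_\infty$, take $b=y/\lambda$, and substitute $w=\lambda^{1/k}x/\sqrt p$.

For Corollary 2, let $d$ be the integer part of the claimed lower bound. If $d<2$, there is nothing to prove. Otherwise (2) holds with $k=2$. Take $b=0$ and $u=v=x/\sqrt p$. A proof of (1) of degree $2d$ would give $0\ge\epsilon$, so $\deg(\mathfrak X)>2d\ge d+1$. The upper bound follows from (4) and Markov's inequality, with $\ell=\lceil c(p^2/N)\log p\rceil$.

For Corollary 3(a) and (b), take $\lambda$ and $b$ as for Corollary 1. Let $P=Q$ have first column $\sqrt{\lambda/p}\,x$ and all other columns zero. Then $\widetilde{\mathbb E}$ satisfies $\mathfrak X(PQ^T)=y$, which proves (a). With $\Theta=PQ^T$, the identity
$$\|\Theta-\widehat\Theta\|_F^2=\tfrac12\|\Theta\|_F^2-\|\widehat\Theta\|_F^2+\tfrac12\|\Theta-2\widehat\Theta\|_F^2$$
shows that a proof of (5) forces $\eta\ge\lambda^2/2-\|\widehat\Theta\|_F^2$. Letting $\lambda\to\infty$ proves (b).

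For (c), write $\Theta^*=P_*Q_*^T$ with $r-1$ columns and $\|P_*\|_F^2+\|Q_*\|_F^2=2\|\Theta^*\|_1$. Take $b=0$ and
$$P=\big(P_*,\ \sqrt{R_1/p}\,x\big),\qquad Q=\big(Q_*,\ \pm\sqrt{R_1/p}\,x\big).$$
Modulo the equations of Theorem 1, both hypotheses reduce to true inequalities between constants. A proof of (5) therefore gives $\widetilde{\mathbb E}\|PQ^T-\widehat\Theta\|_F^2\le\eta$ for both signs. Averaging over the sign yields $\eta\ge\|\Theta^*-\widehat\Theta\|_F^2+R_1^2$. ∎

## 5 Discussion

We have shown that the assumption behind the theory of low-rank matrix estimation has no low-degree SoS certificate for Gaussian operators, over almost the whole range in which they compress. The lower bound is unconditional, but it concerns the SoS hierarchy and does not exclude every conceivable algorithm. It also says nothing about operators designed with algebraic structure.

Our exponent is not sharp. The constant $c_k$ is large, whereas the upper bounds suggest that the correct degree for matrices is of order $p^2/N$, up to logarithmic factors. One source of loss is Lemma 3, which keeps the entire factor $V$ close to the identity, although the induction needs only a bound on $V^{-1}\phi_\alpha V$. Another is the passage from weights to levels. Separately, Lemmas 2 and 3 use little beyond the commutativity of the $\phi_\alpha$ and the column norms (9). It would be interesting to apply them to other Gaussian models with conjectured computational thresholds.

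## Appendix A. Proof of Lemma 1

Since $\partial_iL=(\gamma s_i-\gamma^2z_i)L$, integration by parts gives
$$\mathbb E\big[L\,\big((1+\gamma^2)z_i-\gamma s_i-\partial_i\big)f\big]=0$$
as a formal series in $\gamma$. After truncation, only boundary terms remain:
$$\mu_\gamma(\mathcal D_if)=\gamma^{T+1}\mathbb E\big[(L_{T-1}z_i-L_Ts_i+\gamma L_Tz_i)f\big]+\gamma b_i\,\mu_\gamma(f).$$
For $f\in\mathcal E_{4d-k}$, we have $\|z_if\|\le p\|f\|$ and $\|s_if\|\le p^k\|f\|$. Proposition 1 and the bound $2^{-T}\le H^{-12}$ then give
$$|\mu_\gamma(\mathcal D_if)|\le H^{-11}(3p+p^k+1)\|f\|\le H^{-10}\|f\|.\tag{15}$$
It remains to represent each $g\in\mathcal I_\beta$ using coefficients that are not too large.

Write $M_n=M_n(\gamma)$. The identity $g\,\mathcal D_if=\mathcal D_i(fg)+f\,\partial_ig$, together with (7) and (15), shows that for $k\le n\le2d$,
$$\|M_n\mathcal D_i-\partial_i^TM_{n-k}\|_{\rm op}\le H^{-9}\qquad\text{as maps }\mathcal E_{n-k}\to\mathcal E_n.\tag{16}$$
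This lets us replace the $\mathcal D_i$ by the operators $\partial_i^T$. If a tuple $f'=(f'_i)$ has pure Hermite degree $j$ in $z$, the commutation relations give
$$(j+1)f'_i=\partial_i\sum_{i'}\partial_{i'}^Tf'_{i'}+\sum_{i'}\partial_{i'}^T(\partial_{i'}f'_i-\partial_if'_{i'}).$$
Give tuples and arrays their Euclidean norms. Decomposing by degree and using (9), we find that for every tuple $f'$ in $\mathcal E_{2d-k}$, there is an antisymmetric array $h'$ in $\mathcal E_{2d-2k}$ with
$$\|h'\|\le\|f'\|,\qquad\Big\|\Big(f'_i-\sum_{i'}\partial_{i'}^Th'_{ii'}\Big)_i\Big\|\le\Big\|\sum_i\partial_i^Tf'_i\Big\|.\tag{17}$$

Now let $f$ be the tuple of least norm in $\mathcal E_{2d-k}$ such that $g=\sum_i\mathcal D_if_i$. Put $f'_i=M_{2d-k}f_i$. By (16) and $\sqrt N\le H$,
$$\Big\|\sum_i\partial_i^Tf'_i\Big\|\le H\|g\|+H^{-8}\|f\|.$$
Take $h'$ from (17) and put $h=M_{2d-2k}^{-1}h'$, so that $\|h\|\le H^2\|f\|$. The $\mathcal D_i$ commute and $h$ is antisymmetric. Hence the tuple $\tilde f_i=f_i-\sum_{i'}\mathcal D_{i'}h_{ii'}$ also represents $g$. By minimality, (16) and (17),
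$$\|f\|\le\|\tilde f\|\le H\|M_{2d-k}\tilde f\|\le H\big(H\|g\|+H^{-8}\|f\|+H^{-6}\|f\|\big).$$
Thus $\|f\|\le2H^2\|g\|$, and (15) gives $|\mu_\gamma(g)|\le2\sqrt N\,H^{-8}\|g\|\le H^{-7}\|g\|$. ∎

## Appendix B. Proof of Lemma 4

For $S\subseteq\{1,\dots,p\}$, define the *$S$-size* of a word as its number of letters $\partial_i,\partial_i^T$, plus twice the number of distinct sites $a\notin S$ at which it contains $\sigma_a$ or $\sigma_a^T$. Write $|Y|_S\le n$ if $Y$ is a linear combination of words of $S$-size at most $n$. Sizes are subadditive under products, and do not increase under transposition, $\Pi$, or passage to a component. Moreover,
$$|[Y,A]|_S\le|Y|_S+|A|_\emptyset-2.\tag{18}$$
It suffices to check this for words. If they share a site, then both $YA$ and $AY$ obey the bound. Otherwise their $\sigma$-letters commute, and the relations $[\partial_i,\partial_{i'}^T]=\mathbf 1\{i=i'\}$ remove two letters.

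We claim that, for every fixed $Y\in\mathcal A$ and every $S$, the coefficients of $Y^V=V^{-1}YV$ satisfy
$$|Y^V_m|_S\le|Y|_S+(2k-1)m.\tag{19}$$
We use induction on $m$, the case $m=0$ being immediate. Itô's formula gives
$$dY^V=\sum_\alpha[Y^V,A_\alpha]\,dB_\alpha+\Big([Y^V,C]+\sum_\alpha\big(A_\alpha^2Y^V-A_\alpha Y^VA_\alpha\big)\Big)dt .$$
Let $S_\alpha=\{a_1,\dots,a_k\}$, so that $|\phi_\alpha|_{S_\alpha}\le1$. For $1\le m'\le m$, the induction hypothesis gives
$$|A_{\alpha,m'}|_{S_\alpha}\le(2k-1)m'-(2k-2),\qquad\text{and so}\qquad|A_{\alpha,m'}|_\emptyset\le(2k-1)m'+2 .$$
By (18), the martingale terms of order $m$ satisfy (19). Each drift term is built from $Y^V$ and two factors $A_\alpha$ or $A_\alpha^T$ with the same index $\alpha$. The sites in $S_\alpha$ contribute at most $2k$ in total. So the $S$-size of such a term is at most
$$|Y|_S+(2k-1)m-2(2k-2)+2k,$$
which satisfies (19) because $k\ge2$. This proves the claim.

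Now take $Y=J$, for which $|J|_\emptyset\le2$. Consider a nonzero component of $J^V_m$ of shift $\xi$, and put $n=-\xi_2$. The lemma is immediate if $n\le0$, so suppose that $n\ge1$. Since $J^V$ is triangular, (6) gives
$$\delta^{\xi_1-kn}\le R^n\le\delta^{-n/4},\qquad\text{that is,}\qquad\xi_1\ge(k-\tfrac14)n .$$
A nonzero word of shift $\xi$ has $\emptyset$-size at least $2\xi_1+n$. Hence (19) implies
$$(2k+\tfrac12)\,n\le2\xi_1+n\le(2k-1)m+2 .$$

If $m=1$, these inequalities force $n=1$ and $\xi_1=k$, so the component preserves the level. But $J^V_1=[J,V_1]$ has no such component. If $m\ge2$, the right side is at most $2km$, so $n\le4km/(4k+1)$. Therefore $R^n\le D^{16km}=(K/D^2)^m$. ∎

## Appendix C. A concentration inequality

The following is a continuous-time form of a standard inequality for matrix martingales (compare [21]).

**Lemma 5.** *Let $Z(t)=\int_0^t\sum_\alpha Y_\alpha\,dB_\alpha$, where the $Y_\alpha$ are continuous adapted $n_1\times n_2$ matrices, and let $u,v>0$. The probability that the row and column norms of $(Y_\alpha(t))$ are at most $v$ throughout $[0,1]$, and yet $\sup_{t\le1}\|Z(t)\|_{\rm op}>v\sqrt{2u}$, is at most $(n_1+n_2)e^{-u}$.*

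*Proof.* Replace all matrices by their symmetric dilations. With $\lambda=\sqrt{2u}/v$, put
$$\Psi(t)=\lambda Z(t)-\frac{\lambda^2}2\int_0^t\sum_\alpha Y_\alpha^2\,ds .$$
In an eigenbasis of $\Psi$, with eigenvalues $\psi_a$, the second derivative of $\operatorname{tr}\exp$ in a symmetric direction $Y$ is
$$\sum_{a,a'}\frac{e^{\psi_a}-e^{\psi_{a'}}}{\psi_a-\psi_{a'}}\,Y_{aa'}^2\le\operatorname{tr}(e^\Psi Y^2).$$
By Itô's formula, $\operatorname{tr}e^{\Psi(t)}$ is a nonnegative supermartingale started at $n_1+n_2$. On the stated event, the largest eigenvalue of $\Psi$ exceeds $u$ at some time. The maximal inequality completes the proof. ∎

## References

[1] G. Ariznabarreta and M. Mañas. Multivariate orthogonal polynomials and integrable systems. *Adv. Math.* 302, 2016.

[2] A. S. Bandeira, E. Dobriban, D. G. Mixon and W. F. Sawin. Certifying the restricted isometry property is hard. *IEEE Trans. Inform. Theory* 59, 2013.

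[3] B. Barak, S. Hopkins, J. Kelner, P. Kothari, A. Moitra and A. Potechin. A nearly tight sum-of-squares lower bound for the planted clique problem. *SIAM J. Comput.* 48, 2019.

[4] V. Bhattiprolu, V. Guruswami and E. Lee. Sum-of-squares certificates for maxima of random tensors on the sphere. *APPROX/RANDOM*, 2017.

[5] E. J. Candès and Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inform. Theory* 57, 2011.

[6] Y. Ding, D. Kunisky, A. S. Wein and A. S. Bandeira. The average-case time complexity of certifying the restricted isometry property. *IEEE Trans. Inform. Theory* 67, 2021.

[7] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* 23, 2013.

[8] M. Ghosh, F. G. Jeronimo, C. Jones, A. Potechin and G. Rajendran. Sum-of-squares lower bounds for Sherrington–Kirkpatrick via planted affine planes. *FOCS*, 2020.

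[9] M. B. Hastings. Classical and quantum algorithms for tensor principal component analysis. *Quantum* 4, 2020.

[10] S. Hopkins, P. Kothari, A. Potechin, P. Raghavendra, T. Schramm and D. Steurer. The power of sum-of-squares for detecting hidden structures. *FOCS*, 2017.

[11] J.-T. Hsieh and P. Kothari. Algorithmic thresholds for refuting random polynomial systems. *SODA*, 2022.

[12] N. Johnston, B. Lovitz and A. Vijayaraghavan. Computing linear sections of varieties: quantum entanglement, tensor decompositions and beyond. *FOCS*, 2023.

[13] A. Juditsky and A. Nemirovski. On verifiable sufficient conditions for sparse signal recovery via $\ell_1$ minimization. *Math. Program.* 127, 2011.

[14] J. B. Lasserre. Global optimization with polynomials and the problem of moments. *SIAM J. Optim.* 11, 2001.

[15] A. D. McRae and R. Y. Zhang. Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381, 2026.

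[16] S. Negahban and M. J. Wainwright. Estimation of (near) low-rank matrices with noise and high-dimensional scaling. *Ann. Statist.* 39, 2011. arXiv:0912.5100.

[17] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[18] A. Potechin and G. Rajendran. Machinery for proving sum-of-squares lower bounds on certification problems. arXiv:2011.04253, 2020.

[19] B. Recht, M. Fazel and P. A. Parrilo. Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. *SIAM Rev.* 52, 2010.

[20] A. Rohde and A. B. Tsybakov. Estimation of high-dimensional low-rank matrices. *Ann. Statist.* 39, 2011.

[21] J. A. Tropp. Freedman's inequality for matrix martingales. *Electron. Commun. Probab.* 16, 2011.

[22] J. A. Tropp. The expected norm of a sum of independent random matrices: an elementary approach. *High Dimensional Probability VII*, 2016.

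[23] T. Wang, Q. Berthet and Y. Plan. Average-case hardness of RIP certification. *NIPS*, 2016.

[24] A. S. Wein, A. El Alaoui and C. Moore. The Kikuchi hierarchy and tensor PCA. *FOCS*, 2019.
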